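# The Cost of Heavy Tails in Demand Learning with Sticky Prices

Claude

*Autonomous unpublished manuscript*

**Problem definition.** A firm must learn which of finitely many demand curves it faces. It sets its price at $T$ predetermined times and records only each period's traffic and total sales. Existing guarantees for this problem need exponential moments. We determine what is achievable when demand has only a bounded $k$-th moment, $k>1$.

**Methodology/results.** For every instance and arrival pattern, the minimax regret equals the value of a finite liar game, up to factors that do not depend on traffic. For separable demand models, the value is a number-partitioning formula, and one tuning-free policy attains it for every pattern and every $k$. With $M$ customers, the regret under the most favorable pattern is then of order $M^{1/a_T}$. Under finite variance, $a_T=1,2,3,4,6,9,14,21,\dots$. In general, $a_T$ grows like $\max\{k-1,(k+1)/2\}^T$, with a change of regime at three moments. Demand curves that meet at an optimal price can reduce this growth to linear, and we find its slope. Nonnegative demand restores exponential growth on every instance.

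**Managerial implications.** When occasional bulk orders are possible, the evidence in a sales total grows with the logarithm of traffic. Pooling all sales at a price can therefore be far from optimal, and transaction-level records can reduce regret from polynomial to logarithmic.

## 1. Introduction

We study the constrained dynamic pricing problem of Pakiman, Chen, Nadarajah, and Jasin (2020). A seller knows that mean demand follows one of finitely many curves. Each posted price stays in force for a whole period, at the end of which the seller sees the number of customers and their total purchases. Pakiman et al. propose adaptive risk learning (ARL), which discards a curve when it is far from the average sales at the current price. Each elimination step needs $O(\log(1/\delta))$ customers to succeed with probability $1-\delta$. Their regret bound counts the customers who arrive before elimination ends.

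How far can the assumption on demand be weakened? Pakiman et al. call demand sub-exponential and, citing Foss et al. (2011), describe this assumption as including most heavy-tailed laws of practical interest. The term has two meanings, however. Their assumption bounds a moment generating function, whereas the subexponential laws of Foss et al. have no exponential moments. The heavy-tailed case is thus left open.

The usual remedy for heavy tails is a robust mean estimator, which limits the influence of extreme observations. A seller who sees only totals cannot locate those observations. If $N$ customers arrive, one order of size proportional to $N$ makes a low demand curve look like a high one. A bounded $k$-th moment allows this to happen with probability of order $N^{1-k}$. We show that this mechanism determines the optimal regret.

### 1.1. Contributions

1. **Matching bounds for every arrival pattern.** We reduce the problem to a game in which nature may misreport a period's mean demand at a cost set by that period's traffic (Theorem 1). The lower bound holds even if the seller knows the pattern and the noise law.

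2. **An exact solution under separability.** The optimal error probability is governed by the most balanced split of the numbers $\log N_t$ into two groups, where $N_t$ is the traffic in period $t$ (Theorem 2). This yields the best regret exponent for every $T$ and $k$ (Theorem 3). It also yields the number of periods needed for bounded regret, including the leading constant (Corollary 1).

3. **The effects of intersections and nonnegativity.** A covering linear program decides whether additional periods improve the exponent slowly or geometrically (Theorem 4). With nonnegative demand, the improvement is always geometric, and we identify the easiest and hardest instances (Theorem 5).

### 1.2. Novelty and Related Literature

The closest works are Pakiman et al. (2020) and Cheung et al. (2017). The latter show that, with light tails and a price that separates all candidates, $j$ price changes give regret of order $\log^{(j)}M$, the $j$-fold iterated logarithm. Our results show that every fixed number of changes leaves polynomial regret under a moment bound. Uninformative prices are a known obstacle to learning (Harrison et al. 2012), and our covering program is an analogue of the program of Graves and Lai (1997).

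Bubeck et al. (2013) study heavy-tailed bandits, and Guo et al. (2025) add the batch constraint of Perchet et al. (2016). Both heavy-tailed studies observe individual rewards and use estimators such as the median of means. Qiao and Wu (2026) treat externally imposed batches with bounded rewards. We know of no earlier characterization of regret by arrival pattern when heavy-tailed demand is seen only through totals.

Several ingredients are classical. Searching with lies goes back to Rényi and Ulam (see Pelc 2002), and one-sided lies to Rivest et al. (1980). Chen and Wang (2023) and Kalupahana et al. (2026) study pricing with adversarially corrupted feedback, whereas our lies arise from i.i.d. demand. Rare large atoms are the standard device for defeating the sample mean (Catoni 2012). We place atoms at all traffic scales in one law and thereby defeat every adaptive policy. Our voting rule resembles log-odds voting (Nitzan and Paroush 1982). Taking a minimum when errors are one-sided is familiar from Cormode and Muthukrishnan (2005), and optimism is a standard bandit principle.

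### 1.3. Structure

We give the model in §2 and the game in §3. We analyze the game in §4, compare with pooled estimation in §5, and conclude in §6. The electronic companion contains all proofs.

## 2. Constrained Pricing with Heavy-Tailed Demand

An *instance* consists of a set $\mathcal P$ of $n$ positive prices, a set $\Theta$ of $m$ candidates, and mean demands $\mu(p;\theta)>0$. Write $r(p;\theta)=p\,\mu(p;\theta)$ and $[t]=\{1,\dots,t\}$. A price *separates* two candidates if their means differ at that price.

**Assumption 1.** Every two candidates are separated by some price. Each $\theta$ has a unique optimal price $p^\star(\theta)$, and these prices are not all equal.

An *arrival pattern* is a vector $\mathbf N=(N_1,\dots,N_T)$ of positive integers with sum $M$. In period $t$, the firm posts $p_t$, and each of $N_t$ customers demands $\mu(p_t;\theta)+\zeta$. The noise terms $\zeta$ are independent draws from a law that may depend on the price. The firm then observes $N_t$ and the total demand $Y_t$. These data suffice to run ARL.

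**Assumption 2.** For fixed $k>1$ and $\sigma>0$, each noise law satisfies $\mathbb E\zeta=0$ and $\mathbb E|\zeta|^k\le\sigma^k$.

Throughout, we set
$$\beta:=k-1.$$

An *environment* consists of a true candidate $\theta$ and such noise laws. As in an additive model of sales net of returns, large deviations may have either sign. We call an environment *nonnegative* if demand is almost surely nonnegative at every price.

The regret of a possibly randomized policy is
$$\sum_{t=1}^T N_t\,\mathbb E\big[r(p^\star(\theta);\theta)-r(p_t;\theta)\big].$$
Let $V(\mathbf N)$ be the infimum, over policies that know $\mathbf N$, of the worst regret over environments. Let $V_T(M)$ be the minimum of $V(\mathbf N)$ over patterns with $T$ periods and $M\ge T$ customers. A lower bound on $V_T(M)$ therefore applies to every pattern. Define $V^+(\mathbf N)$ and $V_T^+(M)$ likewise for nonnegative environments.

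Constants $c,C$, with or without subscripts, are positive and depend only on the instance, $k$, and $\sigma$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide factors that may also depend on $T$, but never on traffic.

## 3. A Liar Game for Demand Learning

In §3.1, we measure the evidence in one sales total. In §3.2, we combine the periods into a game.

### 3.1. The Evidence in a Sales Total

Let $\mathcal Y(p)=\{\mu(p;\theta):\theta\in\Theta\}$. The *reading* $y_t$ is the element of $\mathcal Y(p_t)$ nearest to $Y_t/N_t$, with ties broken downward.

**Lemma 1.** *Given the history and $p_t$, the probability that $y_t\ne\mu(p_t;\theta)$ is at most $C_0N_t^{-\beta}$, where $C_0\geq 1$. In a nonnegative environment, the probability that $y_t<\mu(p_t;\theta)$ is at most $e^{-c_0N_t}$.*

The next lemma shows that, in the worst case, the exact total is no more useful than the reading.

**Lemma 2.** *For every pattern, there are a noise law satisfying Assumption 2, common to all prices and candidates, and probability measures $Q_{t,y}$ such that*
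$$\mathbb P_\theta(Y_t\in\cdot\mid p_t=p)\ \ge\ \frac{c_1}{T}\,N_t^{-\beta\,\mathbb I\{y\ne\mu(p;\theta)\}}\;Q_{t,y}(\cdot)\tag{1}$$
*for all $t,p,\theta$ and $y\in\mathcal Y(p)$. There is a second such law, with its own measures $Q_{t,y}$, that keeps demand nonnegative and satisfies (1) whenever $y\ge\mu(p;\theta)$.*

The measure $Q_{t,y}$ does not depend on $\theta$. Any candidate can thus imitate the mean $y$ at a probability cost of order $N_t^{-\beta}$, and one i.i.d. law allows this in all periods.

### 3.2. Theoretical Results

Given prices and readings, define the *penalty* of a candidate as
$$L_t(\theta):=\prod_{s\le t:\ y_s\ne\mu(p_s;\theta)}N_s ,$$
where empty products equal one. We say that $\theta$ is *refuted* in period $s$ if $y_s<\mu(p_s;\theta)$.

**Definition 1.** In the *liar game*, the firm chooses $p_1$, nature answers with any $y_1\in\mathcal Y(p_1)$, the firm chooses $p_2$, and so on for $T$ periods. The firm minimizes, and nature maximizes, the payoff
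$$\max\big\{N_t\,L_{t-1}(\theta)^{-\beta}:\ t\in[T],\ \theta\in\Theta,\ p_t\ne p^\star(\theta)\big\}.$$
Its value is $\Gamma(\mathbf N)$. The *one-sided game*, with value $\Gamma^+(\mathbf N)$, counts only pairs $(t,\theta)$ such that $\theta$ is not refuted before period $t$.

Both games are finite and have perfect information, so both players have deterministic optimal strategies. Both values are at least $N_1$.

**Theorem 1 (Minimax Regret Is the Value of the Game).** *For every instance and pattern,*
$$(c/T)^T\,\Gamma(\mathbf N)\le V(\mathbf N)\le C^T\,\Gamma(\mathbf N),$$
$$(c/T)^T\,\Gamma^+(\mathbf N)\le V^+(\mathbf N)\le C^T\,\Gamma^+(\mathbf N)+CM\sum_{t<T}e^{-c_0N_t}.$$
*Moreover, if a deterministic strategy guarantees payoff at most $\gamma$, then applying it to the readings gives the corresponding upper bound with $\gamma$ in place of the value.*

Thus $V\asymp\Gamma$ always, and $V^+\asymp\Gamma^+$ when each period has at least $c_0^{-1}\log M$ customers.

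The worst-case noise law depends on the pattern, as is usual in minimax bounds. Polynomial regret does not rely on this dependence. A single law works for all patterns if $\beta$ is replaced by $k+1$ in the lower bounds (Remark EC.1).

## 4. The Cost of Heavy Tails

We treat separable models in §4.1, intersecting models in §4.2, and nonnegative demand in §4.3.

### 4.1. Separable Models: Voting and Partitioning

Following Pakiman et al., call an instance *separable* if every price separates every two candidates.

> **Weighted follow-the-leader (WFTL).** In period $t$, select $\hat\theta_t\in\arg\min_\theta L_{t-1}(\theta)$, using a fixed tie-breaking order, and post $p^\star(\hat\theta_t)$.

Equivalently, each past period $s$ votes for its reading with weight $\log N_s$. The policy uses no knowledge of $k$, $\sigma$, $T$, or future arrivals. Define
$$\Pi_t:=\min_{S\subseteq[t]}\max\Big\{\prod_{s\in S}N_s,\ \prod_{s\in[t]\setminus S}N_s\Big\}.$$

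**Theorem 2 (One Policy Is Optimal for Every Pattern).** *On any instance, for every policy and period $t$, some environment has*
$$\mathbb P\big(p_t\ne p^\star(\theta)\big)\ge(c/T)^T\,\Pi_{t-1}^{-\beta}.$$
*On a separable instance, WFTL satisfies $\mathbb P(\hat\theta_t\ne\theta)\le C^{t-1}\Pi_{t-1}^{-\beta}$ in every environment. Hence, on separable instances,*
$$V(\mathbf N)\asymp\sum_{t=1}^T N_t\,\Pi_{t-1}^{-\beta},$$
*and WFTL attains this order.*

Theorem 2 gives the heavy-tailed counterpart of the demand identification time of Pakiman et al. Their condition for confidence $1-\delta$ is $\sum_{s\le t}N_s\gtrsim\log(1/\delta)$. Under a moment bound, it becomes $\Pi_t^{\beta}\gtrsim1/\delta$. For a flat pattern with $N$ customers per period, $\Pi_t=N^{\lceil t/2\rceil}$.

To find the most favorable pattern, set $a_1=1$ and
$$a_{t+1}=1+\beta H_t,\qquad H_t:=\min_{S\subseteq[t]}\max\Big\{\sum_{s\in S}a_s,\ \sum_{s\in[t]\setminus S}a_s\Big\}.$$

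**Theorem 3 (The Best Regret Exponent).** *Every instance has $V_T(M)\gtrsim M^{1/a_T}$. Separable instances have $V_T(M)\asymp M^{1/a_T}$. Furthermore:*

*(i) If $k\ge3$, then $a_T=1+\beta+\dots+\beta^{T-1}$.*

*(ii) If $k=2$, then $a_{t+1}=1+\lceil(a_1+\dots+a_t)/2\rceil$.*

*(iii) For every $k>1$, we have $c\lambda^T\le a_T\le C\lambda^T$, where*
$$\lambda:=\max\Big\{k-1,\ \frac{k+1}{2}\Big\}.$$

With at least three moments, the latest period of the best pattern outweighs all earlier periods together. With fewer moments, earlier periods can eventually outvote it, and this raises the growth rate above $k-1$. For $k=2$, the numbers $D_t=2+a_1+\dots+a_t$ obey $D_{t+1}=\lceil3D_t/2\rceil$, the recursion of the Josephus problem (Odlyzko and Wilf 1991).

**Corollary 1 (Periods Needed for Bounded Regret).** *Fix a separable instance and $\varepsilon\in(0,1)$, and let $M\to\infty$. If $T\le(1-\varepsilon)\log\log M/\log\lambda$, then $V_T(M)\to\infty$. Conversely, WFTL has bounded regret on suitable patterns with at most $(1+\varepsilon)\log\log M/\log\lambda$ periods.*

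These costs come from heavy tails and aggregation together. If individual purchases were recorded, the median of means would give a reading with error probability $Ce^{-cN_t}$ (Bubeck et al. 2013, Lemma 2). On a separable instance, two periods would then suffice for regret $O(\log M)$.

### 4.2. Intersecting Models: Linear vs Exponential Growth

Call $\theta'$ a *hidden rival* of $\theta$ if their optimal prices differ but $p^\star(\theta)$ does not separate them. Such intersections are natural: two of the three test families of Pakiman et al. have curves that meet at the true optimal price. Define
$$\kappa:=\max_{\theta\in\Theta}\ \min\Big\{\sum_{p}w_p:\ w\ge0,\ \sum_{p\text{ separates }\theta,\theta'}w_p\ge1\ \text{ for every hidden rival }\theta'\text{ of }\theta\Big\}.$$
Then $\kappa=0$ if there are no hidden rivals, and $1\le\kappa\le n$ otherwise.

**Theorem 4 (A Dichotomy for All Instances).**

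*(i) If $\kappa>0$, then*
$$M^{1/(1+\beta(T-1)/\kappa)}\ \lesssim\ V_T(M)\ \lesssim\ M^{1/(\beta T/\kappa-C\sqrt T)}.$$
*The lower bound holds for all $T$, and the upper bound for all sufficiently large $T$.*

*(ii) If $\kappa=0$, then $V_T(M)\lesssim M^{1/2^q}$, where $q=\lfloor(T-1)/(m\lceil2/\beta\rceil)\rfloor$.*

With a hidden rival, the regret exponent is therefore asymptotic to $\kappa/((k-1)T)$. The firm can test the rival only at prices it believes to be suboptimal, so the test periods must be small. Without hidden rivals, revenue-earning periods also supply evidence, and their sizes can escalate.

### 4.3. Nonnegative Demand: One-Sided Evidence

When demand is nonnegative, a low total is reliable evidence by Lemma 1, while a high total may reflect a bulk order. Two tuning-free rules use this asymmetry.

> **Optimistic rule.** Rank the candidates by decreasing optimal revenue, with ties in a fixed order. Post the optimal price of the first candidate not yet refuted, or any price if none remains.

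Call an instance *ordered* if the candidates can be ranked so that mean demand strictly increases with rank at every price. Each reading then names one candidate.

> **Minimum rule.** On an ordered instance, start at any price. Afterward, post the optimal price of the lowest candidate named so far.

Let $\Lambda_t^{(j)}$ be the product of $N_1,\dots,N_t$ with the $j$ largest factors omitted. It equals one if $t\le j$. Set $f_t=1$ for $t<m$ and $f_t=f_{t-1}+\beta f_{t-m+1}$ for $t\ge m$.

**Theorem 5 (The Range of Regret under Nonnegative Demand).**

*(i) For every instance and pattern,*
$$\max_t N_t\big(\Lambda^{(0)}_{t-1}\big)^{-\beta}\ \le\ \Gamma^+(\mathbf N)\ \le\ \max_t N_t\big(\Lambda^{(m-2)}_{t-1}\big)^{-\beta},\tag{2}$$
*and the optimistic rule guarantees the right side. Consequently,*
$$M^{1/k^{T-1}}\ \lesssim\ V_T^+(M)\ \lesssim\ M^{1/f_T}.$$

*(ii) On ordered instances, the minimum rule guarantees the left side of (2), and $V_T^+(M)\asymp M^{1/k^{T-1}}$.*

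*(iii) For every $m\ge2$, some instance attains the right side of (2) for all patterns and has $V_T^+(M)\asymp M^{1/f_T}$.*

Since $f_t\ge kf_{t-m+1}$, the sequence $f_T$ grows exponentially, even when hidden rivals exist. A hidden rival predicts more demand than the truth at the rival's own optimal price. One sufficiently large period at that price is therefore likely to refute it.

## 5. Comparison with Pooled Estimation

Both ARL and the follow-the-leader (FTL) benchmark of Pakiman et al. pool all sales at a price. Once a data threshold is met, FTL selects the candidate whose mean is nearest to the pooled average at the current price, and posts that candidate's optimal price.

**Proposition 1 (Pooling Is Costly).** *Consider an ordered instance with two candidates and a nondecreasing pattern in which $N_1$ meets FTL's data thresholds. The worst-case regret of FTL is $\gtrsim M^{1/(1+\beta+\dots+\beta^{T-1})}$, even over nonnegative environments.*

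For $k<2$, this regret is at least of order $M^{2-k}$ for every fixed $T$. Table 1 evaluates our formulas for finite variance, up to the eight-week season used by Pakiman et al.

**Table 1.** Values of $a$ when the regret under the best pattern is of order $M^{1/a}$, for $k=2$. Larger values are better.

| $T$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| FTL as in Proposition 1, at most | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| General noise with a hidden rival, at most | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| General noise, separable | 2 | 3 | 4 | 6 | 9 | 14 | 21 |
| Nonnegative, hardest with three candidates | 1 | 2 | 3 | 5 | 8 | 13 | 21 |
| Nonnegative, ordered | 2 | 4 | 8 | 16 | 32 | 64 | 128 |

## 6. Conclusion

With a fixed number of periods, no policy that sees only sales totals can extend the logarithmic data requirement of ARL to demand with finitely many moments. The optimal regret is instead the value of a liar game. Simple rules attain it on separable instances and, under nonnegative demand, on ordered instances.

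Three limitations remain. Our hidden constants grow with $T$, so the comparisons concern large traffic. The policies for general intersecting models in Theorems 1 and 4 use the arrival pattern. Finally, Theorem 4(i) determines the reciprocal exponent only up to $O(\sqrt T)$.

---

# Electronic Companion

## EC.1. Proofs

Let $G$ be the set of nonzero differences $\mu(p;\theta)-\mu(p;\theta')$. Let $\underline g$ and $\bar g$ be the smallest and largest absolute values in $G$. Let $\underline\mu$ and $\bar\mu$ be the smallest and largest mean demands. A suboptimal price loses between $\Delta$ and $\bar r$ per customer, for constants $0<\Delta\le\bar r$.

We use two known inequalities for a sum $W$ of $N$ i.i.d. variables satisfying Assumption 2.

- For $1<k\le2$, we have $\mathbb E|W|^k\le2N\sigma^k$ (von Bahr and Esseen 1965).
- For $k\geq 2$ and $x>0$, the Fuk–Nagaev inequality (Nagaev 1979) gives constants $C_k,c_k>0$, depending only on $k$, such that
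$$\mathbb P(|W|\ge x)\le C_kN\sigma^kx^{-k}+2\exp\big(-c_kx^2/(N\sigma^2)\big).$$

**Proof of Lemma 1.** A wrong reading requires the period's total noise to satisfy $|W|\ge N_t\underline g/2$. For $k\le2$, Markov's inequality bounds this probability by $CN_t^{1-k}$. For $k>2$, the Fuk–Nagaev inequality gives the same bound, because $e^{-cN}=O(N^{1-k})$.

Now let $d\ge0$ be one customer's demand, with mean $\mu$, and put $\alpha=\min\{k,2\}$. Then $\mathbb Ed^\alpha\le K:=(\bar\mu+\sigma)^\alpha$. Since $e^{-x}\le1-x+x^\alpha$ for $x\ge0$, we have $\mathbb Ee^{-ud}\le\exp(-u\mu+u^\alpha K)$ for $u>0$. Hence
$$\mathbb P\big(Y_t\le N_t(\mu-\underline g/2)\big)\le\exp\big(-N_t(u\underline g/2-u^\alpha K)\big).$$
Because $\alpha>1$, a small $u$ makes $c_0:=u\underline g/2-u^\alpha K$ positive. ∎

**Proof of Lemma 2.** Choose $\epsilon>0$ such that
$$\epsilon|G|\le\tfrac12,\qquad 2^k\epsilon\sum_{g\in G}|g|^k\le\sigma^k,\qquad\epsilon\sum_{g\in G}|g|\le\underline\mu.$$
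Give every customer, whatever the period, an independent label. For each $s\in[T]$ and $g\in G$, the label is $(s,g)$ with probability $q_s:=\epsilon N_s^{-k}/T$. Otherwise it is $0$, which has probability at least $1/2$.

Put $Z=N_sg$ on label $(s,g)$ and $Z=0$ on label $0$. Let $\zeta=Z-\mathbb EZ$. Since $\mathbb E|Z|^k=\epsilon\sum_g|g|^k$, we have $\mathbb E|\zeta|^k\le2^k\mathbb E|Z|^k\le\sigma^k$.

Fix $t$, and call the labels $(t,g)$, $g\in G$, *special*. Let $U_t$ be the sum of $N_t-1$ independent copies of $Z$, each conditioned on a nonspecial label. Define $Q_{t,y}$ as the law of
$$N_t(y-\mathbb EZ)+U_t.$$
Any given $N_t-1$ customers all have nonspecial labels with probability at least $1-N_t|G|q_t\ge1/2$. We distinguish two cases.

- If $y=\mu(p;\theta)$, consider the event that the period's first customer has label $0$ and the others are nonspecial. It has probability at least $1/4$. Conditional on it, $Y_t$ has law $Q_{t,y}$.
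- If $g:=y-\mu(p;\theta)\ne0$, consider for each $i\in[N_t]$ the event that customer $i$ has label $(t,g)$ and the others are nonspecial. These events are disjoint and have total probability at least $N_tq_t/2=\epsilon N_t^{-\beta}/(2T)$. Conditional on each, $Y_t$ has law $Q_{t,y}$.

This proves (1) with $c_1=\epsilon/2\le1/4$.

For the second law, repeat the construction using only the positive elements of $G$. Then $Z\ge0$ and $\mathbb EZ\le\epsilon\sum_g|g|\le\underline\mu$, so demand is nonnegative. The two cases above cover every $y\ge\mu(p;\theta)$. ∎

**Remark EC.1.** To remove the dependence on the pattern, use labels $(j,g)$ for all integers $j\ge1$, with probability $\epsilon j^{-k-2}/2$ and value $Z=jg$. The moment and mean bounds still hold because $\sum_j j^{-2}<2$. In period $t$, call the labels $(N_t,g)$ special. The same argument gives (1), with $k+1$ in place of $\beta$ and $c_1=\epsilon/4$.

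The next lemma turns strategies of nature into statistical lower bounds.

**Lemma EC.1.** *Fix a policy and a deterministic strategy of nature. Under the first law of Lemma 2, there is a play $(\bar p_1,y_1,\dots,\bar p_T,y_T)$ consistent with nature's strategy such that, for all $t$ and $\theta$,*
$$\mathbb P_\theta(p_t=\bar p_t)\ge\Big(\frac{c_1}{nT}\Big)^TL_{t-1}(\theta)^{-\beta},$$
*where the penalties are computed along this play. Under the second law, the same statement holds for all $(t,\theta)$ with $\theta$ not refuted before $t$ in the play.*

**Proof.** Run the policy on artificial totals. When nature's strategy answers $y_s$ to the prices chosen so far, supply an independent draw from $Q_{s,y_s}$. Some price sequence $\bar p_{1:T}$ has probability at least $n^{-T}$ in this experiment. It determines nature's answers $y_{1:T}$.

Write $\pi_s$ for the policy's conditional distribution of $p_s$. The probability of the prefix $\bar p_{1:t}$ in the artificial experiment is
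$$\int\prod_{s\le t}\pi_s(\bar p_s\mid\bar p_{1:s-1},Y_{1:s-1})\prod_{s<t}Q_{s,y_s}(dY_s)\ \ge\ n^{-T}.$$
Its probability under $\theta$ is the same integral, with each $Q_{s,y_s}$ replaced by the true law of $Y_s$ at price $\bar p_s$. The integrand is nonnegative, so applying (1) to each of these $t-1$ measures proves the claim. ∎

**Proof of Theorem 1.** For the lower bounds, apply Lemma EC.1 to nature's optimal strategy. The resulting play has a pair $(t,\theta)$ with $\bar p_t\ne p^\star(\theta)$ and $N_tL_{t-1}(\theta)^{-\beta}\ge\Gamma(\mathbf N)$. The regret in period $t$ under $\theta$ is thus at least $\Delta(c_1/(nT))^T\Gamma(\mathbf N)$. For the one-sided game, use the second law.

For the upper bounds, apply a deterministic strategy to the readings. By Lemma 1 and successive conditioning, each sequence $y_{1:t-1}$ has probability at most $C_0^{t-1}L_{t-1}(\theta)^{-\beta}$. There are at most $m^{t-1}$ sequences. Therefore, for any nonempty set $E$ of them,
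$$\mathbb P_\theta(y_{1:t-1}\in E)\le(mC_0)^{t-1}\max_{E}L_{t-1}(\theta)^{-\beta}.\tag{EC.1}$$

Suppose the strategy guarantees $\gamma$. Every sequence that leads to $p_t\ne p^\star(\theta)$ has $L_{t-1}(\theta)^{-\beta}\le\gamma/N_t$. The regret is thus at most $\bar r\gamma\sum_t(mC_0)^{t-1}\le C^T\gamma$.

In the one-sided game, this argument covers the sequences that do not refute $\theta$. By Lemma 1, the other sequences contribute at most $\bar rM\sum_{t<T}e^{-c_0N_t}$. ∎

**Proof of Theorem 2.** Take $\theta,\theta'$ with different optimal prices and a set $S$ attaining $\Pi_{t-1}$. Let nature answer with the mean of $\theta$ in the periods of $S$, and with the mean of $\theta'$ in all other periods. After $t-1$ periods, both penalties are at most $\Pi_{t-1}$. Any price $\bar p_t$ is suboptimal for one of the two candidates, so Lemma EC.1 gives the lower bound.

Now suppose that the instance is separable and that WFTL has $\hat\theta_t\ne\theta$. Let $S$ be the set of earlier periods whose readings disagree with $\hat\theta_t$. The choice of $\hat\theta_t$ gives
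$$L_{t-1}(\theta)\ge L_{t-1}(\hat\theta_t)=\prod_{s\in S}N_s.$$
Readings outside $S$ agree with $\hat\theta_t$, so by separability they disagree with $\theta$. Hence also $L_{t-1}(\theta)\ge\prod_{s\in[t-1]\setminus S}N_s$. It follows that $L_{t-1}(\theta)\ge\Pi_{t-1}$, and (EC.1) gives the upper bound.

The regret formula follows because a sum of $T$ nonnegative terms is at most $T$ times the largest. ∎

The remaining upper bounds share one construction. Take *sizes* $x_1,\dots,x_T\ge1$, of which $x_T$ is the largest, and put $R=(M/T)^{1/x_T}$. The *generated pattern* has $N_t=\lfloor R^{x_t}\rfloor$ for $t<T$, and the remaining customers arrive in period $T$. Then $R^{x_t}/2\le N_t\le TR^{x_t}$ for all $t$. Consequently, for $S\subseteq[t-1]$,
$$1+\beta\sum_{s\in S}x_s\ge x_t\quad\Longrightarrow\quad N_t\prod_{s\in S}N_s^{-\beta}\le T2^{\beta T}R\lesssim M^{1/x_T}.\tag{EC.2}$$

**Proof of Theorem 3.** The sequence $a_t$ is nondecreasing because $H_t$ is. For any pattern, let $R=\max_tN_t\Pi_{t-1}^{-\beta}\ge1$. Then $N_1\le R$. If $N_s\le R^{a_s}$ for all $s\le t$, then $\Pi_t\le R^{H_t}$, and so $N_{t+1}\le R^{1+\beta H_t}=R^{a_{t+1}}$. By induction,
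$$M\le TR^{a_T}.\tag{EC.3}$$
Theorem 2 now gives the lower bound. For the pattern generated by $x_t=a_t$, apply (EC.2) to the side of each partition with the larger sum of sizes. This gives $N_t\Pi_{t-1}^{-\beta}\lesssim M^{1/a_T}$, and Theorem 2 gives the upper bound.

For the remaining claims, write $\Sigma_t=a_1+\dots+a_t$, with $\Sigma_0=0$.

*Part (i).* Let $\beta\ge2$. If $a_t\ge\Sigma_{t-1}$, as holds for $t=1$, then $H_t=a_t$. Hence $a_{t+1}=1+\beta a_t\ge\Sigma_t$, and induction gives the formula.

*Part (ii).* Let $\beta=1$. Suppose the subset sums of $a_1,\dots,a_t$ are exactly the integers in $[0,\Sigma_t]$, as holds for $t=1$. Then $a_{t+1}=1+\lceil\Sigma_t/2\rceil\le\Sigma_t+1$, so the same property holds at $t+1$.

*Part (iii).* By Part (i), we may assume $\beta<2$, so that $\lambda=1+\beta/2$. Put $B=1/(1-\beta/2)$. We claim that consecutive subset sums of $a_1,\dots,a_t$ differ by at most $B$. This is true for $t=1$. If it is true for $t$, some subset sum lies within $B/2$ of $\Sigma_t/2$. Thus $\Sigma_t/2\le H_t\le(\Sigma_t+B)/2$, and since $1+\beta B/2=B$,
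$$1+\tfrac\beta2\Sigma_t\ \le\ a_{t+1}\ \le\ B+\tfrac\beta2\Sigma_t.\tag{EC.4}$$
The new subset sums are the old ones, which span $[0,\Sigma_t]$, and their translates by $a_{t+1}\le\Sigma_t+B$. This proves the claim for $t+1$.

Hence (EC.4) holds for all $t$, and $\lambda\Sigma_t+1\le\Sigma_{t+1}\le\lambda\Sigma_t+B$. It follows that $\Sigma_t/\lambda^t$ is bounded above and away from zero. By (EC.4), so is $a_t/\lambda^t$. ∎

**Proof of Corollary 1.** Suppose $V_T(M)\le R_0$ for a fixed $R_0$. Theorem 2 and (EC.3) give $M\le T\big(R_0(CT)^T\big)^{a_T}$. By Theorem 3(iii),
$$\log\log M\le T\log\lambda+O(\log(T+1)).$$
For large $M$, this is impossible under the stated bound on $T$.

Conversely, take $\rho\in(1,\lambda)$ and $N_t=\lceil\exp(\rho^t)\rceil$, stopping when $M$ customers have arrived. For large $M$, this uses at most $\lceil\log\log M/\log\rho\rceil$ periods. For $t\ge2$,
$$\beta\log\Pi_{t-1}\ge\max\Big\{\beta\rho^{t-1},\ \frac\beta2\cdot\frac{\rho^t-\rho}{\rho-1}\Big\}\ge(1+\eta)\rho^t-O(1),$$
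where $1+\eta=\max\{\beta/\rho,\ \beta/(2(\rho-1))\}$. We have $\eta>0$ because $\rho<\lambda$. By Theorem 2, the regret is $O\big(\sum_tC^te^{-\eta\rho^t}\big)$, which is bounded in $M$. Taking $\rho$ close to $\lambda$ completes the proof. ∎

**Proof of Theorem 4.**

*Lower bound in (i).* Fix a pattern and put $R=\Gamma(\mathbf N)\ge1$. Let $\theta$ attain the maximum defining $\kappa$. Let the firm play optimally while nature always answers with the mean of $\theta$. The penalty of $\theta$ stays at one, so $p_s\ne p^\star(\theta)$ implies $N_s\le R$.

Choose $t$ with $N_t\ge M/T$. If $N_t\le R$, then $R\ge M/T$, and Theorem 1 gives the claim. Otherwise, $p_t=p^\star(\theta)$. For each hidden rival of $\theta$, count the periods before $t$ whose price separates it from $\theta$. Let $\theta'$ have the smallest count $j$.

If $j>0$, dividing the number of uses of each price before $t$ by $j$ gives a feasible vector $w$. Thus $j\le(T-1)/\kappa$, which also holds if $j=0$. Each of these $j$ periods uses a price other than $p^\star(\theta)$, so $L_{t-1}(\theta')\le R^j$. Since $p_t\ne p^\star(\theta')$, we obtain
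$$R\ge(M/T)R^{-\beta j}.$$
Rearranging and applying Theorem 1 gives the bound.

*Safe plans.* For the upper bounds, fix sizes $x_t$. Define a candidate's *allowance* $A(\theta)$ as one plus $\beta$ times the total size of the past periods whose readings disagree with it. A *plan* consists of sizes and a deterministic strategy. It is *safe* if, whatever nature answers, $p_t=p^\star(\theta)$ for every $\theta$ whose allowance before period $t$ is less than $x_t$.

By (EC.2) and Theorem 1, a safe plan whose last size is its largest gives $V_T(M)\lesssim M^{1/x_T}$. In a period of size one, every price is safe. We may therefore pad a short plan with initial periods of size one and ignore their readings.

We repeatedly use a counting fact.

> $(\ast)$ Suppose that, in each of $m\lceil b/(\beta x)\rceil$ periods of size $x$, the price separates two candidates with allowances below $b$. Then afterward no allowance is below $b$.

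Indeed, each such period raises some allowance that is below $b$ by $\beta x$. A candidate's allowance exceeds $b$ after $\lceil b/(\beta x)\rceil$ such raises, so it cannot receive more. Hence all $m$ candidates receive that many.

*Upper bound in (i).* Take $\ell\ge4$, $h=\sqrt\ell$, and $u=\lceil h/\beta\rceil$. The plan has five phases.

1. Use $mu$ periods of size one. Whenever two allowances are below $h$, separate those two candidates. By $(\ast)$, at the end there is a candidate $\theta$ such that all others have allowance at least $h$.

2. Use $\lceil\kappa\ell/\beta\rceil+n$ periods of size one. Post each price $p$ at least $\lceil w_p\ell/\beta\rceil$ times, where $w$ solves the covering program for $\theta$.

3. Use $u$ periods of size $h$ at price $p^\star(\theta)$. This is safe by Phase 1. Every $\theta'$ with $p^\star(\theta')\ne p^\star(\theta)$ has now been separated from $\theta$ in periods of total size at least $\ell/\beta$. For hidden rivals this happened in Phase 2, and for the others in Phase 3. Therefore $A(\theta)+A(\theta')\ge\ell$.

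4. Use $mu$ periods of size $h$. There are two cases.
   - If $A(\theta)<h$ at the start of this phase, keep posting $p^\star(\theta)$, which is safe. Every candidate with a different optimal price already has allowance at least $\ell-h$.
   - Otherwise all allowances are at least $h$, so every price is safe. Whenever two allowances are below $\ell$, separate those two candidates. Since $\lceil\ell/(\beta h)\rceil=u$, fact $(\ast)$ leaves at most one allowance below $\ell$.

5. Use one period of size $\ell-h\ge h$. All candidates with allowance below $\ell-h$ share an optimal price. Post it, or any price if there are no such candidates.

The sizes do not depend on the answers, and the plan is safe. It has at most $\kappa\ell/\beta+C\sqrt\ell$ periods. For a suitable constant $C'$ and large $T$, the choice $\ell=\beta T/\kappa-C'\sqrt T$ fits within $T$ periods. Its last size is $\beta T/\kappa-O(\sqrt T)$, as required.

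*Part (ii).* For $j=0,\dots,q-1$, use a stage of $m\lceil2/\beta\rceil$ periods of size $2^j$. End with one period of size $2^q$. Always post the optimal price of a candidate with least allowance, called the leader.

We claim that, after $j$ stages, all candidates with allowance below $2^j$ share an optimal price. This implies safety, because allowances never decrease. The claim is vacuous for $j=0$.

Suppose that, after the stage of size $2^j$, two candidates with different optimal prices have allowances below $2^{j+1}$. In every period of that stage, the leader's allowance was also below $2^{j+1}$, and one of the two had an optimal price different from the leader's. Since $\kappa=0$, the posted price separated that candidate from the leader. This contradicts $(\ast)$ with $b=2^{j+1}$ and $x=2^j$. ∎

**Proof of Theorem 5.** We first prove the statements about the game and then derive the exponents.

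*Left side of (2).* Let nature always answer with the largest element of $\mathcal Y(p_s)$. No candidate is refuted, and all penalties before period $t$ are at most $\Lambda_{t-1}^{(0)}$. Each $p_t$ is suboptimal for some candidate, which proves the bound.

*Optimistic rule.* Suppose $\theta$ is not refuted before $t$ and $p_t\ne p^\star(\theta)$. For $s\le t$, let $\hat\theta_s$ be the candidate selected in period $s$. By the ranking,
$$r(p_s;\hat\theta_s)\ge r(p^\star(\theta);\theta)\ge r(p_s;\theta).$$
Hence $\mu(p_s;\hat\theta_s)\ge\mu(p_s;\theta)$.

Equality would imply $p_s=p^\star(\theta)$. It would also imply that no reading at price $p_s$ before $t$ refutes $\hat\theta_s$, since none refutes $\theta$. The rule would then keep this price through period $t$, a contradiction. So the inequality is strict.

It follows that each period $s<t$ whose reading agrees with $\theta$ refutes $\hat\theta_s$. The candidates refuted in this way are distinct, and they differ from the two distinct candidates $\theta$ and $\hat\theta_t$. There are thus at most $m-2$ such periods, and $L_{t-1}(\theta)\ge\Lambda_{t-1}^{(m-2)}$.

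*Minimum rule.* Suppose again that $\theta$ is not refuted before $t$ and $p_t\ne p^\star(\theta)$. Then $\theta$ is no higher than any candidate named so far, and it is not the lowest of them. It therefore disagrees with every reading, so $L_{t-1}(\theta)=\Lambda_{t-1}^{(0)}$.

*Hardest instance.* Take $\mathcal P=\Theta=[m]$ and
$$\mu(p;i)=\frac{m+\mathbb I\{p=i\}}{p}.$$
These curves are decreasing in $p$, and $p^\star(i)=i$. Fix $t$. Let nature give the low answer $m/p_s$ in the $m-2$ busiest periods before $t$, or in all periods before $t$ if there are fewer. Let it give the high answer otherwise.

A low answer refutes only candidate $p_s$, so at least two candidates remain unrefuted. Both agree with every low answer and hence have penalty at most $\Lambda^{(m-2)}_{t-1}$. The price $p_t$ is suboptimal for one of them. Choosing $t$ to attain the maximum on the right side of (2) proves equality there.

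*Exponents.* For $j\ge0$, define the nondecreasing sequence
$$x_t=1+\beta\sum_{s\le t-1-j}x_s.$$
It equals $k^{t-1}$ when $j=0$, and $f_t$ when $j=m-2$. For any pattern, let $R=\max_tN_t(\Lambda^{(j)}_{t-1})^{-\beta}$. Since $\Lambda^{(j)}_{t-1}\le\prod_{s\le t-1-j}N_s$, induction gives $N_t\le R^{x_t}$. Thus $R\gtrsim M^{1/x_T}$.

For the pattern generated by $(x_t)$, the numbers $N_1,\dots,N_{T-1}$ are nondecreasing. Therefore $\Lambda^{(j)}_{t-1}=\prod_{s\le t-1-j}N_s$, and (EC.2) gives $R\lesssim M^{1/x_T}$. This pattern also has $N_t\ge(M/T)^{1/x_T}/2$ for all $t$, so the additive term in Theorem 1 is bounded in $M$. Combining Theorem 1 with the game bounds above proves all claims about $V_T^+(M)$. ∎

**Proof of Proposition 1.** Under one of the two candidates, FTL's first price is suboptimal with probability at least $1/2$. Its worst-case regret is therefore at least $\Delta N_1/2$.

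Fix $t\ge2$, put $S=\sum_{s<t}N_s\le TN_{t-1}$, and let the lower candidate be true. Let $Z=2\bar gS$ with probability $\epsilon S^{-k}$ and $Z=0$ otherwise, and set $\zeta=Z-\mathbb EZ$. For a small constant $\epsilon\le1$, Assumption 2 holds and $\mathbb EZ\le\min\{\bar g,\underline\mu\}$. In particular, demand is nonnegative.

With probability at least $N_{t-1}\epsilon S^{-k}/2\gtrsim N_{t-1}^{-\beta}$, some customer in period $t-1$ has $Z>0$. The pool at price $p_{t-1}$ contains at most $S$ customers, so its average then exceeds the true mean by at least $2\bar g-\mathbb EZ\ge\bar g$. The data threshold is met, and FTL selects the higher candidate for period $t$.

The worst-case regret is thus at least of order
$$R:=\max\Big\{N_1,\ \max_{t\ge2}N_tN_{t-1}^{-\beta}\Big\}.$$
Induction gives $N_t\le R^{1+\beta+\dots+\beta^{t-1}}$, and $M\le TN_T$ completes the proof. ∎
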